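# The Oracle Property in the Additive Hazards Model with Case-Cohort Sampling from Any Number of Strata

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known oracle property of SCAD-penalized additive hazards regression under stratified case-cohort sampling requires a fixed number of strata and $d=o(n^{1/2})$ covariates. We remove both restrictions. We divide the usual time-dependent weights by the probability that the sampled risk set is nonempty. A local minimizer of the penalized loss then has the oracle property for every stratification, down to one subcohort member per stratum, and $d$ may greatly exceed $n$. We assume bounded covariates and hazards, moment and nondegeneracy conditions, a minimum signal condition, and $k^2=o(n\alpha)$. Here $k$ is the number of nonzero coefficients and $\alpha$ is the smallest sampling fraction. For the uncorrected weights we find how many strata can be allowed: $o\{(n\alpha)^{1/2}\}$ in general, or any number with about $\log(n\alpha)/\{2\log(1/\chi)\}$ subcohort members each if the probability of leaving follow-up is at most $\chi$ in every stratum. Examples show that both thresholds are sharp. For well-conditioned sub-Gaussian covariates, slightly stronger signals and a mild bound on $\log(dn)$, a sample-splitting procedure keeps the same limit law when $k$ is within logarithmic factors of the effective sample size.

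**Keywords** Additive Hazards Model; Fine Stratification; High Dimension; Oracle Property; SCAD; Stratified Case-Cohort Design

## 1 Introduction

When exposures are costly to measure, a cohort study can assay only the cases and a random subcohort (Prentice, 1986). Variables recorded for everyone can be used to stratify the subcohort (Borgan et al., 2000). Crossing a few such variables, or grouping subjects closely on a continuous surrogate, soon produces many strata with few sampled subjects in each. Meanwhile one assay may return more covariates than there are subjects. If risk differences are of interest, the natural model is the additive hazards model of Lin & Ying (1994), which Kulich & Lin (2000) adapted to case-cohort data.

Ni & Cai (2018) proved the oracle property for this model and design with the SCAD penalty of Fan & Li (2001). They require $d^2/n\to0$ and tuning parameters of larger order than $(d/n)^{1/2}$, and they point out that their theory needs finitely many strata. Ni et al. (2016) treated the Cox model, and Chen et al. (2025) the accelerated failure time model. For full cohorts, Lin & Lv (2013) allow $d\gg n$. With eigenvalues of constant order, their normality theorem needs $k=o(n^{1/3})$. Zhang et al. (2017) give full-cohort oracle inequalities and selection consistency for the weighted Lasso. The two-phase theories of Kulich & Lin (2004), Breslow & Wellner (2007) and Saegusa & Wellner (2013) hold the number of strata fixed. Bickel & Freedman (1984) allow many strata for weighted means with fixed weights.

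Many strata raise a problem that a fixed number hides. Time-dependent weights let the sampled noncases still at risk represent all noncases at risk in their stratum. Once no sampled noncase remains, the others are not represented at all. We show that the resulting bias can destroy the oracle property even when $d=1$. Under the conditions stated in Sections 3 and 4, we prove three results.

1. With a simple correction to the weights, the oracle property holds for every stratification. The dimension enters only through $\log d$, and the event rate and sampling fractions may tend to zero (Theorems 1 and 2).
2. The uncorrected weights remain valid up to explicit thresholds on the number of strata, and can fail beyond them (Theorem 3 and Corollary 1).
3. Because strata may be arbitrarily small, any study can be cut into independent smaller studies. For sub-Gaussian covariates this gives an explicit estimator that does not need $k^2=o(n\alpha)$ (Theorem 4).

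Several ingredients come from other fields. Dividing by the probability that a post-stratum is nonempty goes back at least to Doss et al. (1979). Forming groups with one sampled unit each is the device of Rao et al. (1962). Showing that the oracle estimator is a local minimizer is a standard strategy (Fan & Lv, 2011). Iterating on fresh batches is also familiar (Balakrishnan et al., 2017). For unpenalized least squares with identically distributed observations, Agrawalla et al. (2025) used online updates to obtain normal limits in nearly linear dimension, extending the range of Chang et al. (2023).

## 2 Additive Hazards Model with A Stratified Case-Cohort Design

A cohort of $n$ independent subjects is divided into $S$ strata of sizes $n_1,\dots,n_S$. We write $i\in s$ if subject $i$ is in stratum $s$. Subjects in the same stratum are identically distributed. The strata, the dimension and all distributions may depend on $n$.

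Subject $i$ is followed until time $X_i\le\tau$, with failure indicator $\Delta_i$ and predictable covariates $Z_i(t)\in\mathbb R^d$. Put $N_i(t)=\Delta_i1\{X_i\le t\}$ and $Y_i(t)=1\{X_i\ge t\}$. The model states that, in every stratum,
$$M_i(t)=N_i(t)-\int_0^tY_i(u)h_i(u)\,du,\qquad h_i(t)=h_0(t)+\beta_0^TZ_i(t),$$
is a martingale with respect to the subject's history. Let $\mathcal I$ be the support of $\beta_0$ and $k=|\mathcal I|\ge1$. Subscripts $I$ and $II$ denote the coordinates in and outside $\mathcal I$. The subscript $11$ denotes the $\mathcal I\times\mathcal I$ block of a matrix.

A simple random sample of size $\tilde n_s\ge1$ is drawn from stratum $s$, independently of the cohort data and of the other strata. Let $\xi_i$ be the sampling indicator, $\alpha_s=\tilde n_s/n_s$ and $\alpha=\min_s\alpha_s$. Covariates are observed for cases and subcohort members, and $(X_i,\Delta_i)$ is observed for everyone. Define
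$$J_i(t)=(1-\Delta_i)Y_i(t),\qquad R_s(t)=\sum_{i\in s}J_i(t),\qquad r_s(t)=\sum_{i\in s}\xi_iJ_i(t).$$
Given the cohort, the probability that $r_s(t)>0$ is the known quantity
$$\pi_s(t)=1-\binom{n_s-R_s(t)}{\tilde n_s}\Big/\binom{n_s}{\tilde n_s}.$$
A subject $i\in s$ at risk at time $t$ receives the *corrected weight*
$$\rho_i(t)=\Delta_i+(1-\Delta_i)\,\xi_i\,\frac{R_s(t)}{r_s(t)\,\pi_s(t)},\tag{1}$$
where the second term is zero unless $\xi_iJ_i(t)=1$. The weights of Ni & Cai (2018), which we call *uncorrected*, have $1$ in place of $\pi_s(t)$. If $\tilde n_s=1$, the corrected weight of a sampled noncase is simply $n_s$.

For processes $f=(f_i)$, write
$$P_tf=n^{-1}\sum_iY_i(t)f_i(t),\qquad \tilde P_tf=n^{-1}\sum_i\rho_i(t)Y_i(t)f_i(t).$$
Let $\tilde y(t)=\tilde P_t1$ and $\tilde Z(t)=\tilde P_tZ/\tilde y(t)$, with $0/0=0$. The estimating function is $U(\beta)=\tilde b-\tilde A\beta$, where
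$$\tilde A=\int\tilde P_t\{Z-\tilde Z(t)\}^{\otimes2}dt,\qquad\tilde b=n^{-1}\sum_i\int\{Z_i(t)-\tilde Z(t)\}\,dN_i(t).$$
Here $v^{\otimes2}=vv^T$, and integrals without limits run over $[0,\tau]$.

## 3 Variable Selection with Any Number of Strata

### 3.1 Penalized loss function

We consider
$$Q(\beta)=\tfrac12\beta^T\tilde A\beta-\tilde b^T\beta+\sum_{j=1}^d\mathrm{pen}_{\lambda_j}(|\beta_j|).\tag{2}$$
The SCAD penalty has $\mathrm{pen}_\lambda(0)=0$ and derivative $\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ at $x>0$, for a fixed $a>2$. The *oracle estimator* $\hat\beta$ is defined by $\hat\beta_I=\tilde A_{11}^{-1}\tilde b_I$ and $\hat\beta_{II}=0$.

### 3.2 Asymptotic Properties of the Penalized Estimator

Let $y(t)=EP_t1$, $e(t)=EP_tZ/y(t)$ and $W_i(t)=Z_i(t)-e(t)$. With the corrected weights, define
$$\mathcal A=\int EP_tW^{\otimes2}dt,\qquad G=n^{-1}\sum_i\int\rho_iW_i\,dM_i,$$
$$\Gamma=\mathrm{Var}(G_I),\qquad\sigma^2(u)=u^T\mathcal A_{11}^{-1}\Gamma\mathcal A_{11}^{-1}u.$$
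In the following conditions, the constants $0<\kappa\le1\le K$ do not depend on $n$.

**(A)** $\tau\le K$, $y(\tau)\ge\kappa$, and $0\le Y_i(t)h_i(t)\le\eta$ for some $\eta=\eta_n\le K$. The effective sample size $m=n\min(\alpha,\eta)$ tends to infinity.

**(B)** $|Z_{ij}(t)|\le K$. For all $i$, all $t$ and all unit vectors $v$ supported on $\mathcal I$, both $E[Y_i(t)\{v^TW_i(t)\}^2]$ and $E[\{v^TW_i(t)\}^2\mid J_i(t)=1]$ are at most $K$. The second bound is needed only if $J_i(t)=1$ has positive probability.

**(C)** The smallest eigenvalue of $\mathcal A_{11}$ is at least $\kappa$.

**(D)** With $\lambda_*=\eta\{\log(8d)/m\}^{1/2}$, we have $\min_j\lambda_j/\lambda_*\to\infty$, and $|\beta_{0j}|\ge(a+1)\lambda_j$ for $j\in\mathcal I$.

No condition bounds $S$, and none asks that every stratum be followed to time $\tau$. The covariates outside $\mathcal I$ need only be bounded. When hazards are of order $\eta$, the expected number of cases is of order $n\eta$.

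**Theorem 1.** *Use the corrected weights. Suppose that (A) to (D) hold and $k^2=o(n\alpha)$. Then, with probability tending to one, $\hat\beta$ is a strict local minimizer of (2). Moreover,*
$$\|\hat\beta-\beta_0\|=O_p\{\eta(k/m)^{1/2}\},\qquad\|\hat\beta-\beta_0\|_\infty=O_p(\lambda_*).$$

**Theorem 2.** *Under the conditions of Theorem 1, this local minimizer satisfies (i) $\mathrm{sgn}(\hat\beta)=\mathrm{sgn}(\beta_0)$ with probability tending to one, and (ii) for any unit vectors $u=u_n\in\mathbb R^k$ with $\sigma^2(u)\ge\kappa\eta^2/m$,*
$$u^T(\hat\beta_I-\beta_{0,I})/\sigma(u)\to N(0,1)\quad\text{in distribution.}$$

The constant $\kappa$ may be decreased freely. Hence, if the eigenvalues of $\Gamma$ are at least a constant times $\eta^2/m$, part (ii) gives the familiar form
$$u^T\Gamma^{-1/2}\mathcal A_{11}(\hat\beta_I-\beta_{0,I})\to N(0,1)$$
for all unit vectors $u$. This eigenvalue bound holds when $h_i\ge\kappa\eta$ and $\eta\le K\alpha$, because $\Gamma$ dominates the full-cohort variance $n^{-1}\int EP_t(hW_I^{\otimes2})dt$.

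If $\alpha$ and $\eta$ are of constant order, our growth conditions are $k^2=o(n)$ and $\lambda_j\gg\{\log(8d)/n\}^{1/2}$. Those of Ni & Cai (2018) are $d^2=o(n)$, $\lambda_j\gg(d/n)^{1/2}$ and fixed $S$. For rare events, the condition on $k^2$ involves the sampling fraction and not the number of cases.

## 4 Considerations in Practical Implementation

### 4.1 Number of Strata without the Correction

For $i\in s$, let $p_s(t)=\mathrm{pr}\{J_i(t)=1\}$. The expected fraction of the cohort that the uncorrected weights leave unrepresented at time $t$ is
$$\omega(t)=n^{-1}\sum_s(n_s-\tilde n_s)\,p_s(t)\{1-p_s(t)\}^{\tilde n_s}.$$
Put $\omega=\sup_t\omega(t)$.

**Theorem 3.** *Use the uncorrected weights.*

*(i) If the conditions of Theorem 1 hold and $(n\alpha)^{1/2}\omega\to0$, then the conclusions of Theorems 1 and 2 hold with the same $\sigma(u)$.*

*(ii) Let $d=1$, let $\tau\le1$ be fixed, and let every $\alpha_s=1/2$. In each stratum let $Z$ be a time-independent Bernoulli$(1/2)$ variable and $h=0.1+0.9Z$. Let censoring be independent of $Z$ and the failure time, with arbitrary stratum-specific laws subject to (A). If $n^{1/2}\int\omega(t)dt\to\infty$, then $n^{1/2}(\hat\beta-\beta_0)\to+\infty$ in probability. In that case no local minimizer of (2) with $\lambda_1\to0$ is $n^{1/2}$-consistent.*

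**Corollary 1.** *Each of the following implies $(n\alpha)^{1/2}\omega\to0$.*

*(a) $S=o\{(n\alpha)^{1/2}\}$.*

*(b) $p_s(\tau)\ge1-\chi$ for all $s$ and a fixed $\chi\in(0,1)$, and*
$$\min_s\tilde n_s-\frac{\log(n\alpha)}{2\log(1/\chi)}\to+\infty.$$

*Both conditions are sharp for strata of equal size with $\alpha_s=1/2$. If $S/n^{1/2}\to\infty$, some model in Theorem 3(ii) exhibits the failure described there. If the difference in (b) tends to $-\infty$, so does some such model with $p_s(\tau)=1-\chi$.*

Thus the correction costs nothing asymptotically when $S$ is fixed. In the failing examples, Theorem 2 still applies to the corrected weights.

### 4.2 Estimation Procedure for Less Sparse Models

Let $\mathcal T_\lambda$ be the SCAD thresholding rule, applied coordinatewise. It is odd, continuous and piecewise linear. It equals $0$ on $[0,\lambda]$, $x-\lambda$ on $[\lambda,2\lambda]$ and $x$ on $[a\lambda,\infty)$, and it is linear on $[2\lambda,a\lambda]$. Its Lipschitz constant is $(a-1)/(a-2)$. Choose a step size $\gamma$, an integer $L$ and a fraction $\varepsilon<1/2$.

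**Step 1** Without looking at the cohort data, divide stratum $s$ into $\tilde n_s$ cells. Each cell contains one subcohort member, and cell sizes in a stratum differ by at most one.

**Step 2** Assign the cells independently to groups $0,1,\dots,L+1$. The probabilities are $\varepsilon_0=1-2\varepsilon$, $\varepsilon_1=\dots=\varepsilon_L=\varepsilon/L$ and $\varepsilon_{L+1}=\varepsilon$.

**Step 3** Compute $U^{(l)}$ and $\tilde A^{(l)}$ from group $l$ alone, with corrected weights. In group $0$ use what remains of the original strata. In the other groups use the cells as strata.

**Step 4** Starting from $x_0=0$, set $x_l=\mathcal T_\lambda\{x_{l-1}+\gamma U^{(l)}(x_{l-1})\}$ for $l=1,\dots,L$. Let $\mathcal J$ be the support of $x_L$.

**Step 5** Set $\check\beta_{\mathcal J}=x_{L,\mathcal J}+\{\tilde A^{(L+1)}_{\mathcal{JJ}}\}^{-1}U^{(0)}_{\mathcal J}(x_L)$, and set the other coordinates of $\check\beta$ to zero.

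The analysis uses one further condition.

**(E)** The smallest eigenvalue of $\mathcal A$ is at least $\kappa$. For all $i$, $t$, $p\ge2$ and unit $v\in\mathbb R^d$, $\{E|Y_i(t)v^TW_i(t)|^p\}^{1/p}\le Kp^{1/2}$. Also $\log(dn)=O(m^{1/4})$.

**Theorem 4.** *Assume (A), (B) and (E). Fix $\gamma>0$ and $a>2$ such that $\gamma\|\mathcal A\|\le1$ and*
$$\theta=(1-\gamma\kappa/2)\frac{a-1}{a-2}<1.$$
*Let $L=\lceil C_1\log m\rceil$ with a fixed $C_1>1/\log(1/\theta)$, and let $\lambda^*=\eta\{\log m\,\log(dm)/m\}^{1/2}$. Suppose that*
$$m^{-1/5}\le\varepsilon\to0,\qquad\varepsilon\lambda/\lambda^*\to\infty,\qquad\min_{j\in\mathcal I}|\beta_{0j}|\ge(a+1)\lambda.$$
*Then $\mathrm{pr}(\mathcal J=\mathcal I)\to1$. Part (ii) of Theorem 2 holds for $\check\beta$, with the same $\sigma(u)$, computed for the whole study.*

Suitable $\varepsilon$ and $\lambda$ exist whenever the smallest nonzero coefficient is of larger order than $\lambda^*$. There is no separate condition on $k$ or $S$. By (3) below, the signal condition forces $k\log m\log(dm)=o(m)$, and models exist throughout this range. For example, take independent random signs as covariates, conditioned on $|\sum_{j\in\mathcal I}Z_j|\le2k^{1/2}$. Let $h=\eta\{1/2+\sum_{j\in\mathcal I}Z_j/(4k^{1/2})\}$, with no censoring before $\tau$.

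## 5 Discussion

The limit on the number of strata comes from the weights and not from the design. The factor $\pi_s(t)$ removes it, and computing this factor needs only follow-up data already available for the cohort.

Some questions remain open. Theorems 1 and 2 concern a local minimizer, as in the earlier oracle results cited above. Theorem 4 concerns an explicit estimator, but its tuning depends on eigenvalue bounds and may need $a$ larger than the customary $3.7$. We have not studied cross-validated tuning, estimation of $\sigma(u)$ under fine stratification, or finite-sample performance. We do not claim that the condition $k^2=o(n\alpha)$, or the logarithmic factors in Theorem 4, are optimal.

## Appendix: Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $n$, $q$ or the stratification. The norm $\|\cdot\|$ is Euclidean or spectral, $E_\xi$ is expectation given the cohort, and $\bar N=n^{-1}\sum_iN_i$. We use $\alpha$ only as a lower bound for the $\alpha_s$. Subjects are exchangeable within strata, so the laws below are the same whether the subcohort is random or held fixed.

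We use four standard facts.

* **(F1)** A convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4).
* **(F2)** For independent centered $x_i$ and $p\ge2$, $\|\sum x_i\|_{L^p}\le C\{(p\sum Ex_i^2)^{1/2}+p\|\max|x_i|\|_{L^p}\}$. For independent nonnegative $x_i$, $\|\sum x_i\|_{L^p}\le C\{\sum Ex_i+p\|\max x_i\|_{L^p}\}$ (Pinelis, 1994; Boucheron et al., 2013, Chapter 15).
* **(F3)** If $Ee^{zx}\le e^{Vz^2}$ for $|z|\le1/B$, then $\|x\|_{L^p}\le C\{(pV)^{1/2}+pB\}$ for $p\ge2$ (Boucheron et al., 2013, Chapter 2).
* **(F4)** Let $x_i$ be independent centered symmetric $d\times d$ matrices with $\|x_i\|\le B$ and $\|\sum Ex_i^2\|\le V$. Then $\|\sum x_i\|\le C\{(Vz)^{1/2}+Bz\}$ with probability at least $1-2de^{-z}$ (Tropp, 2012).

For a subject at risk, $\beta_0^TW_i=h_i-EP_th/y(t)$ lies in $[-\eta,\eta]$. So $\beta_0^T\mathcal A\beta_0\le\tau\eta^2$, and (C) gives
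$$k\min_{j\in\mathcal I}\beta_{0j}^2\le\|\beta_0\|^2\le C\eta^2.\tag{3}$$

### A.1 Concentration of the weighted sums

Fix $s$ and $t$ and drop them from the notation. Put $\nu=\alpha_sR$, $g=R/\pi$ and
$$T=\sum_{i\in s}J_if_i,\qquad\hat T=\frac gr\sum_{i\in s}\xi_iJ_if_i,$$
with $\hat T=0$ if $r=0$ and $g=0$ if $R=0$. Given the cohort, $r$ is hypergeometric with mean $\nu$. Hence, using (F1) for the last bound,
$$1-\pi\le e^{-\nu},\qquad\mathrm{Var}_\xi(r)\le\nu,\qquad\mathrm{pr}_\xi(r\le\nu/2)\le e^{-\nu/8}.\tag{4}$$
The increment $\pi(R+1)-\pi(R)$ is the probability that one given unit is sampled and $R$ other given units are not. It is nonincreasing in $R$, so $\pi$ is concave. Therefore $g$ is nondecreasing in $R$, and $g\le n_s$.

**Lemma 1.** *We have $E_\xi\hat T=T$. If $|J_if_i|\le B$ for $i\in s$, then*
$$E_\xi e^{z(\hat T-T)}\le\exp\Big(Cz^2\alpha_s^{-1}\sum_{i\in s}J_if_i^2\Big)\qquad\text{for }|z|\le\alpha_s/(128B).$$

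*Proof.* Assume $R\ge1$. Put $\mu=T/R$ and $V=R^{-1}\sum J_if_i^2$. Given $r>0$, the sampled noncases at risk form a simple random sample of size $r$. Let $\bar f$ be their mean, so that $\hat T=g\bar f$. Then $E_\xi\hat T=\pi g\mu=T$.

Let $\Psi(x)=e^x-1-x$. This function is convex and at most $x^2e^{|x|}$. It suffices to prove
$$E_\xi\Psi\{z(\hat T-T)\}\le\exp(Cz^2RV/\alpha_s)-1.$$

If $\nu\le1$, then $\pi\ge\nu/2$ and $g\le2/\alpha_s$. Thus $|\hat T-T|\le3B/\alpha_s$ and $E_\xi\hat T^2\le\pi g^2V\le2RV/\alpha_s$, and the bound follows.

If $\nu>1$, then $g\le2R$. Write $\hat T-T=x_1+x_2$, where
$$x_1=g(\bar f-\mu)1\{r>0\},\qquad x_2=\mu(g1\{r>0\}-R).$$
By convexity it is enough to bound $E_\xi\Psi(2zx_j)$ for $j=1,2$. Note that $|2zx_j|\le\nu/16$.

On $r>\nu/2$ we have $4|z|gB/r\le1$. So (F1) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
$$E_\xi\{\Psi(2zx_1)\mid r\}\le\exp(Cz^2g^2V/r)-1\le\exp(Cz^2RV/\alpha_s)-1.$$
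Next, $E_\xi(x_1^2\mid r)\le4R^2V$ and $E_\xi x_2^2=\mu^2R^2(1-\pi)/\pi\le2R^2Ve^{-\nu}$. By (4), the event $r\le\nu/2$ and the term $x_2$ together contribute at most
$$Cz^2R^2Ve^{\nu/16-\nu/8}\le Cz^2RV/\alpha_s.\qquad\square$$

Let $2\le q\le m$. Suppose that each $f_i$ is the same predictable function of subject $i$'s history. We call $f$ *$q$-admissible* if, for all $i$ and $t$,
$$\|Y_if_i\|_{L^2}\le C,\qquad\|Y_if_i\|_{L^{2q+\log n}}\le C(m/q)^{1/2}.$$
With the uncorrected weights we also require $|Y_if_i|\le C(m/q)^{1/2}$ and $E(|f_i|\mid J_i=1)\le C$. Put $b_q=\{q/(n\alpha)\}^{1/2}$.

**Lemma 2.** *Assume (A). Let $f$ be $q$-admissible and $F(t)=\tilde P_tf-E\tilde P_tf$. For either set of weights and $2\le p\le2q$,*
$$\sup_tE|F(t)|^p\le(Cb_q)^p,\qquad E\int|F|^p\,d\bar N\le\eta(Cb_q)^p.$$
*With the corrected weights, $E\tilde P_tf=EP_tf$. With the uncorrected weights,*
$$EP_tf-E\tilde P_tf=n^{-1}\sum_s(n_s-\tilde n_s)(1-p_s)^{\tilde n_s}E_s(Jf),\tag{5}$$
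*where $E_s$ refers to a member of stratum $s$. The absolute value of (5) is at most $C\omega$.*

*Proof.* First take the corrected weights. Then $(\tilde P_t-P_t)f=n^{-1}\sum_s(\hat T_s-T_s)$, and the terms are independent given the cohort. Lemma 1 and (F3) give
$$\{E_\xi|(\tilde P_t-P_t)f|^{2q}\}^{1/(2q)}\le H(t):=Cb_q(P_tf^2)^{1/2}+Cb_q^2\max_i|Y_if_i|.$$
Since $n^{1/(2q+\log n)}\le e$, we have $\|\max_i|Y_if_i|\|_{L^{2q}}\le C(m/q)^{1/2}$. By (F2) and $m\le n\alpha$,
$$\|P_tf^2\|_{L^q}\le C,\qquad\|H(t)\|_{L^{2q}}+\|P_tf-EP_tf\|_{L^{2q}}\le Cb_q.\tag{6}$$
This proves the first bound.

The weights are not predictable, but $H(t)+|P_tf-EP_tf|$ is. Take $E_\xi$ first, and then use that $\bar N$ has intensity $P_th\le\eta$. This proves the second bound.

For the uncorrected weights,
$$(\tilde P_t-P_t)f=n^{-1}\sum_s\pi_s(\hat T_s-T_s)-\Theta(t),\qquad\Theta(t)=n^{-1}\sum_s(1-\pi_s)T_s.$$
The first sum is handled as before, because $\pi_s\le1$ is fixed given the cohort. The terms of $\Theta$ are independent, and (4) gives
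$$|(1-\pi_s)T_s|\le C(m/q)^{1/2}/\alpha,\qquad(1-\pi_s)^2T_s^2\le\alpha^{-1}\sum_{i\in s}J_if_i^2.$$
So (F2) gives $\|\Theta-E\Theta\|_{L^{2q}}\le Cb_q$. To integrate against $dN_i$ for $i\in s$, omit stratum $s$ from $\Theta-E\Theta$. This changes it by at most $Cb_q$ and leaves a process independent of $N_i$. The second bound follows.

Finally, with the subcohort held fixed,
$$E\{(1-\pi_s)T_s\}=E(T_s1\{r_s=0\})=(n_s-\tilde n_s)(1-p_s)^{\tilde n_s}E_s(Jf).$$
This gives (5). $\square$

### A.2 The estimating function

In this subsection the weights are either corrected, or uncorrected with $(n\alpha)^{1/2}\omega\to0$. In both cases Lemma 2 holds with $F$ centered at $EP_tf$. Let
$$\mathcal E=\{\tilde y(\tau)\ge\kappa/2,\ \bar N(\tau)\le2K\eta\}.$$
Chebyshev's inequality gives $\mathrm{pr}(\mathcal E^c)\le C/m$. The function $\tilde y$ is nonincreasing, because $g$ is monotone in $R$ and both $R_s$ and $r_s$ are nonincreasing in $t$. So $\tilde y\ge\kappa/2$ on all of $[0,\tau]$ when $\mathcal E$ occurs.

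Let $D(t)=\tilde P_tW$, so that $\tilde Z-e=D/\tilde y$. Since $EP_tW=0$, Lemma 2 applies directly to $v^TD$. Using $\rho_idN_i=dN_i$ and $\tilde P_t(Z-\tilde Z)=0$, we obtain on $\mathcal E$
$$\tilde A-\mathcal A=\int(\tilde P_tW^{\otimes2}-EP_tW^{\otimes2})\,dt-\int\frac{D^{\otimes2}}{\tilde y}\,dt,\tag{7}$$
$$U(\beta_0)=n^{-1}\sum_i\int W_i\,dM_i-\int(\tilde P_t-P_t)(hW)\,dt-\int\frac D{\tilde y}\,(d\bar N-\tilde P_th\,dt).\tag{8}$$
With the corrected weights, the first two terms of (8) add up to $G$.

**Lemma 3.** *Assume (A). Let $v$ and $w$ be deterministic, with $v^TW$ and $w^TW$ both $q$-admissible. Then*
$$\|1_{\mathcal E}\,v^TU(\beta_0)\|_{L^q}\le C\eta(q/m)^{1/2}.$$
*If $(v^TW)(w^TW)$ is also $q$-admissible, then $\|1_{\mathcal E}\,v^T(\tilde A-\mathcal A)w\|_{L^q}\le Cb_q$.*

*Proof.* The second claim follows from (7), Lemma 2 and the Cauchy–Schwarz inequality.

For the first claim, put $x_i=\int v^TW_i\,dM_i$. These variables are independent and centered, with $Ex_i^2\le C\eta$. Since $N_i$ jumps at most once,
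$$E\Big|\int v^TW_i\,dN_i\Big|^p\le\eta\int E|Y_iv^TW_i|^p\,dt.$$
Hence $\|x_i\|_{L^{2q+\log n}}\le C(m/q)^{1/2}$. By (F2) and $m\le n\eta$, the first term of (8) in direction $v$ has $L^q$ norm at most
$$C\{(q\eta/n)^{1/2}+(qm)^{1/2}/n\}\le C\eta(q/m)^{1/2}.$$
The second term has norm at most $C\eta b_q$, by Lemma 2 and (6) applied to $hv^TW/\eta$.

On $\mathcal E$, the third term is bounded by $C\int|v^TD|\,(d\bar N+\eta\,dt)$. This measure has mass at most $C\eta$ on $\mathcal E$. Jensen's inequality and Lemma 2 therefore bound the $L^q$ norm by $C\eta b_q$. $\square$

**Lemma 4.** *Assume (A), (B) and $k=o(m)$. Let $v$ be supported on $\mathcal I$ with $\|v\|\le C$. Then*
$$v^TU(\beta_0)=v^TG+o_p(\eta m^{-1/2}).$$
*If $\mathrm{Var}(v^TG)\ge c\eta^2/m$, then $v^TG/\mathrm{Var}(v^TG)^{1/2}\to N(0,1)$ in distribution.*

*Proof.* Note that $|v^TW_i|\le Ck^{1/2}$, so $v^TW$ is $2$-admissible. Changing from corrected to uncorrected weights alters the second term of (8), in direction $v$, by at most $C\eta\omega$ in $L^1$. This follows from (5) applied to $|hv^TW|/\eta$, and it is negligible.

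*The last term of (8).* Put $\phi=v^TD/y$ and $\bar h=EP_th$. By Lemma 2 and the Cauchy–Schwarz inequality, replacing $\tilde y$ by $y$ and $\tilde P_th$ by $\bar h$ costs $O_p\{\eta/(n\alpha)\}$. It remains to bound $\int\phi\,(d\bar N-\bar h\,dt)$.

Let $\mathcal G$ be generated by all $\xi_i$, all $\Delta_i$ and the histories of the noncases. Given $\mathcal G$, the cases are independent. A case $i$ has failure time density
$$\vartheta_i(t)=E\{Y_i(t)h_i(t)\}/E\Delta_i\le\eta/E\Delta_i.$$
Let $\hat h=n^{-1}\sum_i\Delta_i\vartheta_i$. Then $E\hat h=\bar h$ and $\int\mathrm{Var}\{\hat h(t)\}dt\le\eta/n$. Hence $\int\phi(\hat h-\bar h)\,dt=O_p(\eta/m)$.

In the rest of this step, sums run over cases. Let $dM_i^*=dN_i-\vartheta_i\,dt$. Write $\phi=\psi+n^{-1}\sum_j\psi_j$, where $\psi$ is $\mathcal G$-measurable and $\psi_j$ is $Y_jv^TW_j/y$ minus its conditional mean. Then $|\psi_j|\le Ck^{1/2}$. With $x_i=\int(\phi-\psi_i/n)\,dM_i^*$,
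$$\int\phi\,(d\bar N-\hat h\,dt)=n^{-1}\sum_ix_i+n^{-2}\sum_i\int\psi_i\,dM_i^*.$$
The last term is $O_p(\eta k^{1/2}/n)=o_p(\eta m^{-1/2})$.

Given $\mathcal G$, each $x_i$ is an orthogonal sum of $\int\psi\,dM_i^*$ and the terms $x_{ij}=n^{-1}\int\psi_j\,dM_i^*$ for $j\ne i$. Each $x_{ij}$ has mean zero given either one of its two subjects. So for $i\ne j$,
$$E(x_ix_j\mid\mathcal G)=E(x_{ij}x_{ji}\mid\mathcal G)\le\tfrac12E(x_{ij}^2+x_{ji}^2\mid\mathcal G).$$
Since $\phi-\psi_i/n$ is conditionally independent of subject $i$, Lemma 2 gives
$$E\Big(\sum_ix_i\Big)^2\le2E\sum_ix_i^2\le2E\sum_i\int(\phi-\psi_i/n)^2\,dN_i\le C\eta/\alpha.$$
Thus $n^{-1}\sum_ix_i=O_p(\eta/m)$. This proves the expansion.

*Linearization within strata.* Take $f=hv^TW$. Then $v^TG=n^{-1}\sum_sG_s$, where the variables
$$G_s=\sum_{i\in s}\int v^TW_i\,dM_i-\int(\hat T_s-T_s)\,dt$$
are independent and centered. Put $\mu_s(t)=E_s(f\mid J=1)$, taken as zero if $p_s(t)=0$. Put $f_i^*=J_i(f_i-\mu_s)$ and
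$$G_s^*=\sum_{i\in s}\Big\{\int v^TW_i\,dM_i-(\xi_i/\alpha_s-1)\int f_i^*\,dt\Big\}.$$
At each time $t$,
$$\hat T-T-\sum_{i\in s}(\xi_i/\alpha_s-1)f_i^*=\mu_s(g1\{r>0\}-R)+1\{r>0\}\Big(\frac gr-\frac1{\alpha_s}\Big)\sum_{i\in s}\xi_if_i^*.$$
Given all $J_i$ and $\xi_i$, the $f_i^*$ are independent and centered, with variance at most $C\eta^2$. So, given $R\ge1$, the second moment of this expression is at most
$$\frac{C\eta^2}{\alpha_s^2}\Big[\frac{\nu^2(1-\pi)}\pi+E_\xi\Big\{1\{r>0\}\frac{(\nu/\pi-r)^2}r\Big\}\Big].$$
By (4), the first term in the bracket is bounded and $0\le\nu/\pi-\nu\le1$. Splitting at $r=\nu/2$ gives
$$E_\xi[1\{r>0\}(\nu-r)^2/r]\le2+\nu^2e^{-\nu/8}.$$
The bracket is therefore bounded, and
$$\|G_s-G_s^*\|_{L^2}\le C\eta/\alpha_s.\tag{9}$$

Let $V_{1s}=E_s(\int v^TW\,dM)^2\le C\eta$ and $V_{2s}=E_s(\int f^*dt)^2\le C\eta^2$. Since $\sum_{i\in s}(\xi_i/\alpha_s-1)=0$,
$$\mathrm{Var}\,G_s^*=n_s\{V_{1s}+(\alpha_s^{-1}-1)V_{2s}\}.$$
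With $\Lambda=n\eta^2/m$, it follows from (9) that
$$\mathrm{Var}\,G_s\le Cn_s\Lambda,\qquad|\mathrm{Var}\,G_s-\mathrm{Var}\,G_s^*|\le Cn_s\Lambda\,\tilde n_s^{-1/2}.\tag{10}$$

*Normal limit.* Choose $n_0\to\infty$ with $kn_0^2/m\to0$. Replace $G_s$ by $G_s^*$ in the strata with $\tilde n_s>n_0$. By (9), this changes $v^TG$ by a variable with second moment at most $C\eta^2/(n\alpha n_0)=o(\eta^2/m)$.

Now hold the subcohort fixed. The modified sum has independent centered terms, one for each small stratum and one for each subject in a large stratum. Each $\int v^TW_i\,dM_i$ has fourth moment at most $Ck\eta$. The sampling terms of a large stratum have fourth moments adding up to at most $Cn_sk\eta^4/\alpha^3$.

A small stratum has $n_s\le n_0/\alpha$. Its martingale part has fourth moment at most $C\{n_sk\eta+(n_s\eta)^2\}$. Its term $\int(\hat T_s-T_s)dt$ is bounded by $C\eta k^{1/2}n_s$ and has second moment at most $C\eta^2n_s/\alpha$.

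The sum of all the fourth moments is thus at most
$$Cn\{k\eta+n_0\eta^2/\alpha+kn_0^2\eta^4/\alpha^3\}.$$
After division by $(n^2\eta^2/m)^2$, this is $O(kn_0^2/m)=o(1)$. Lyapunov's theorem completes the proof. $\square$

### A.3 Proofs of Theorems 1 and 2

By (3) and (D), $k\log(8d)=o(m)$. Lemma 3 with $q=2$, applied to coordinate vectors, gives
$$\|U_I(\beta_0)\|=O_p\{\eta(k/m)^{1/2}\},\qquad\|(\tilde A-\mathcal A)_{11}\|=O_p\{k(n\alpha)^{-1/2}\}=o_p(1).$$
So $\tilde A_{11}$ is positive definite with probability tending to one. The error $\delta=\hat\beta-\beta_0$ satisfies $\|\delta\|=O_p\{\eta(k/m)^{1/2}\}$, and hence $\sum_j|\delta_j|=O_p(\eta km^{-1/2})$.

For $j\in\mathcal I$, let $v_j$ be the column of $\mathcal A_{11}^{-1}$ indexed by $j$, padded with zeros. For $j\notin\mathcal I$, let $v_j$ have coordinate $j$ equal to $1$, block $I$ equal to $-\mathcal A_{11}^{-1}\mathcal A_{Ij}$, and zeros elsewhere. All these vectors have bounded norm, because $\mathcal A_{jI}\mathcal A_{11}^{-1}\mathcal A_{Ij}\le\mathcal A_{jj}\le C$.

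We have $U(\hat\beta)=U(\beta_0)-\tilde A\delta$ and $U_I(\hat\beta)=0$. Therefore
$$v_j^TU(\beta_0)-v_j^T(\tilde A-\mathcal A)\delta=\begin{cases}\delta_j,&j\in\mathcal I,\\U_j(\hat\beta),&j\notin\mathcal I.\end{cases}\tag{11}$$
Take $q=\log(8d)$. By (B) and $kq=o(m)$, each $v_j^TW$ is $q$-admissible, and so is its product with any coordinate of $W$. The maximum of $d^2$ variables has $L^q$ norm at most $e^2$ times the largest of their norms. Lemma 3 therefore bounds the left side of (11), uniformly in $j$, by
$$O_p(\lambda_*)+O_p(b_q\,\eta km^{-1/2})=O_p(\lambda_*).$$

By (D), with probability tending to one, $|\hat\beta_j|>a\lambda_j$ with the correct sign for $j\in\mathcal I$, and $|U_j(\hat\beta)|<\lambda_j$ for $j\notin\mathcal I$. On this event, every small enough $x\ne0$ satisfies
$$Q(\hat\beta+x)-Q(\hat\beta)=\tfrac12x^T\tilde Ax+\sum_{j\notin\mathcal I}\{\lambda_j|x_j|-U_j(\hat\beta)x_j\}>0.$$
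This proves Theorem 1 and part (i) of Theorem 2.

For part (ii), let $v=\mathcal A_{11}^{-1}u$, padded with zeros. Then
$$u^T\delta_I=v^TU(\beta_0)-v^T(\tilde A-\mathcal A)\delta.$$
Lemma 3 with $q=2$ gives $\|\{(\tilde A-\mathcal A)v\}_I\|=O_p[\{k/(n\alpha)\}^{1/2}]$. So the last term is $O_p\{\eta k(n\alpha m)^{-1/2}\}=o_p(\eta m^{-1/2})$. Lemma 4 completes the proof. $\square$

### A.4 Proofs of Theorem 3 and Corollary 1

Lemmas 3 and 4 cover the uncorrected weights when $(n\alpha)^{1/2}\omega\to0$. The processes used in Section A.3 meet the extra admissibility requirements by (B). This proves part (i).

For part (ii), let $z\in\{0,1\}$ and write $h_0=0.1$ and $h_1=1$. Define
$$\tilde y_z=\tilde P_t1\{Z=z\},\qquad y_z=EP_t1\{Z=z\},\qquad c_z=E\tilde y_z/y_z,$$
and let $\bar N_z$ be the part of $\bar N$ from subjects with $Z=z$. Let $O_s(t)$ be the probability that the censoring time is at least $t$ in stratum $s$, and let $\bar O=n^{-1}\sum_sn_sO_s$. Then $y_z=e^{-h_zt}\bar O/2\ge c$. Put
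$$\varphi(t)=\frac1{n\bar O(t)}\sum_s(n_s-\tilde n_s)\{1-p_s(t)\}^{\tilde n_s}O_s(t).$$
Since $p_s\le O_s$ and $\alpha_s=1/2$, we have $\omega(t)\le\varphi(t)\le1/2$. A subject at risk becomes a noncase with probability at least $e^{-1}$. So (5) gives
$$1/2\le c_z\le1,\qquad1-c_1\ge\varphi/e,\qquad1-c_0\le\varphi.$$

For a binary covariate,
$$U(\beta_0)=\int\frac{\tilde y_0\,d\bar N_1-\tilde y_1\,d\bar N_0-\beta_0\tilde y_0\tilde y_1\,dt}{\tilde y_0+\tilde y_1}.$$
The first part of Lemma 2 holds whatever the size of $\omega$. We may therefore replace $\tilde y_z$ by $c_zy_z$ at a cost of $O_p(n^{-1/2})$. The integrands are then deterministic and bounded, so we may replace $d\bar N_z$ by $y_zh_z\,dt$ at the same cost. Using $\beta_0=h_1-h_0$,
$$U(\beta_0)=\int\frac{y_0y_1\{c_0h_1(1-c_1)-c_1h_0(1-c_0)\}}{c_0y_0+c_1y_1}\,dt+O_p(n^{-1/2}).$$
The expression in braces is at least $\{1/(2e)-0.1\}\varphi\ge0.08\,\omega(t)$. Hence $n^{1/2}U(\beta_0)\to+\infty$ in probability.

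Also $\tilde A\le\tau$, and $\tilde A>0$ with probability tending to one by Lemma 2. Since $\hat\beta-\beta_0=U(\beta_0)/\tilde A$, the first assertion follows. Any local minimizer exceeding $a\lambda_1$ in absolute value equals $\hat\beta$, which gives the second assertion. $\square$

For the corollary, the inequality $p(1-p)^{\tilde n_s}\le1/\tilde n_s$ gives $\omega\le S/(n\alpha)$. This proves (a). Under (b), $p_s(t)\ge1-\chi$ for all $t$, so $\omega\le\chi^{\min_s\tilde n_s}$.

For the sharpness of (a), leave $\lceil S/2\rceil$ strata uncensored before $\tau$, so that (A) holds. In the others, censor at $\tau$ with probability $1/(2\tilde n_1)$ and at $\tau/2$ otherwise. Then $\omega(t)\ge c/\tilde n_1=2cS/n$ for $t>\tau/2$.

For the sharpness of (b), choose $\tau\le1$ so that the probability of surviving to $\tau$ is at least $1-\chi$. Censor at either $0$ or $\tau$, with probabilities that make $p_s(\tau)=1-\chi$. Then $\omega(t)=(1-\chi)\chi^{\tilde n_1}/2$ for all $t>0$. In both cases Theorem 3(ii) applies. $\square$

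### A.5 Proof of Theorem 4

Superscripts $(l)$ refer to group $l$. By (3) and the conditions on $\lambda$,
$$kL\log(dm)/(\varepsilon^2m)\to0.\tag{12}$$

*The groups resemble the cohort.* Cell sizes are at most $2/\alpha$. Given the cells and their assignment, the groups are independent stratified case-cohort studies with sampling fractions at least $\alpha/2$.

Let $\Upsilon_i$ be $1$, $EY_i(\tau)$ or $\int E(Y_iW_i^{\otimes2})dt$. Each has bounded norm by (E). Over the random assignment, $(n\varepsilon_l)^{-1}\sum_{i\in\text{group }l}\Upsilon_i$ is a sum of independent cell terms with mean $n^{-1}\sum_i\Upsilon_i$. Fact (F4) applies with $B$ and $V$ at most $C/(m\varepsilon_l)$, and we take $z=\log(dm)$.

For the vectors $E(Y_iW_i)$, the cohort average is zero. The corresponding group sum has expected squared norm at most $C/(m\varepsilon_l)$ at each $t$, and we apply Markov's inequality to its time integral. Also,
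$$\mathcal A^{(l)}=\int\{EP_t^{(l)}W^{\otimes2}-y^{(l)}(e^{(l)}-e)^{\otimes2}\}\,dt.$$
A union bound now shows that, with probability tending to one, every group satisfies
$$\Big|\frac{n^{(l)}}{n\varepsilon_l}-1\Big|+|y^{(l)}(\tau)-y(\tau)|+\|\mathcal A^{(l)}-\mathcal A\|+\int\|e^{(l)}-e\|^2dt\le C\Big\{\frac{\log(dm)}{m\varepsilon_l}\Big\}^{1/2}.\tag{13}$$
The right side tends to zero uniformly in $l$.

Call a stratum *depleted* if more than a fraction $\varepsilon^{1/2}$ of its cells lie outside group $0$. Each stratum is depleted with probability at most $2\varepsilon^{1/2}$. So, with probability tending to one, the depleted strata contain at most $\varepsilon^{1/4}n$ subjects.

From now on we condition on an assignment with this property and with (13). Then $\sup_t\|e^{(l)}-e\|\le C$. Each group therefore satisfies (A), (B) and the eigenvalue and moment bounds of (E), with changed constants. Its effective sample size is of order $m\varepsilon_l$.

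*The iteration.* Put $B_l=\mathrm{Id}-\gamma\mathcal A^{(l)}$, so that $\|B_l\|\le1-\gamma\kappa/2$ for large $n$. Put
$$\zeta_l=U^{(l)}(\beta_0)-(\tilde A^{(l)}-\mathcal A^{(l)})(x_{l-1}-\beta_0).$$
Then
$$x_l=\mathcal T_\lambda\{\beta_0+B_l(x_{l-1}-\beta_0)+\gamma\zeta_l\}.$$
Let $\zeta_l'=\zeta_l$ on $\mathcal E^{(l)}\cap\{\|x_{l-1}-\beta_0\|\le2\|\beta_0\|\}$, and let $\zeta_l'=0$ otherwise.

Let $q=2$ or $q=\log(dm)$. By (E), a product of two unit-norm linear forms in $W^{(l)}$, multiplied by $Y$, has $L^p$ norm at most $Cp$. Moreover, since $\varepsilon\ge m^{-1/5}$,
$$2q+\log n=O(m^{1/4})=O[\{m\varepsilon/(Lq)\}^{1/2}].$$
So these forms and their products are $q$-admissible in group $l$. Apply Lemma 3 conditionally on $x_{l-1}$ and use (3). For every deterministic $v$,
$$\|v^T\zeta_l'\|_{L^q}\le C\eta\{qL/(\varepsilon m)\}^{1/2}\|v\|.$$

Let $\Pi$ set the coordinates outside $\mathcal I$ to zero. Define the linear recursion $z_0=0$, $z_l=B_l\Pi z_{l-1}+\gamma\zeta_l'$. Then $v^Tz_l=\gamma\sum_{j\le l}v_j^T\zeta_j'$, where the $v_j$ are deterministic and $\|v_j\|\le(1-\gamma\kappa/2)^{l-j}\|v\|$. Minkowski's inequality gives
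$$\|v^Tz_l\|_{L^q}\le C\eta\{qL/(\varepsilon m)\}^{1/2}\|v\|.\tag{14}$$
Taking $q=\log(dm)$ yields $\max_l\|z_l\|_\infty=O_p(\lambda^*\varepsilon^{-1/2})=o_p(\lambda)$. Also, all the events $\mathcal E^{(l)}$ occur with probability at least $1-CL^2/(\varepsilon m)$. We work on the event that they all occur and that $\max_l\|z_l\|_\infty\le\lambda/2$.

Put $\delta_l=x_l-\beta_0-\Pi z_l$, so that $\delta_0=-\beta_0$. Suppose $\|\delta_{l-1}\|\le\|\beta_0\|$. Since $\|\Pi z_{l-1}\|\le k^{1/2}\lambda\le\|\beta_0\|$, we have $\zeta_l'=\zeta_l$. Consequently
$$x_l=\mathcal T_\lambda(\beta_0+z_l+B_l\delta_{l-1}),\qquad\mathcal T_\lambda(\beta_0+z_l)=\beta_0+\Pi z_l.$$
The Lipschitz bound for $\mathcal T_\lambda$ gives $\|\delta_l\|\le\theta\|\delta_{l-1}\|$. By induction, $\|\delta_{L-1}\|$ and $\|\delta_L\|$ are at most $C\eta/m\le\lambda/2$. The argument of $\mathcal T_\lambda$ in the last step is thus within $\lambda$ of $\beta_0$ in every coordinate. Hence $\mathcal J=\mathcal I$.

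*The final update.* In group $L+1$, hold the subcohort fixed. Each weight then depends only on the subject's own data and is at most $2/\alpha$. So $\int\tilde P_tW_I^{\otimes2}dt$, computed in this group, is a sum of independent positive semidefinite matrices of norm at most $Ck/(\varepsilon m)$. Its mean is $\mathcal A^{(L+1)}_{11}$, which has bounded norm. By Lemma 2, the second term of (7) has $11$ block of norm $O_p\{k/(\varepsilon m)\}$. Then (F4) and (13) give
$$\|\tilde A^{(L+1)}_{11}-\mathcal A_{11}\|=O_p(\iota),\qquad\iota=\{k\log(dm)/(\varepsilon m)\}^{1/2}\to0.$$

Let $\Omega=\{\tilde A^{(L+1)}_{11}\}^{-1}$ and $w=(\tilde A^{(L+1)}_{11}-\tilde A^{(0)}_{11})\Omega u$. On the event above,
$$u^T(\check\beta_I-\beta_{0,I})=u^T\Omega U_I^{(0)}(\beta_0)+w^T(z_L+\delta_L)_I.$$
Apply Lemma 3 to group $0$, conditionally on $\Omega$, and use (13). This gives $\|w\|=O_p(\iota)$. It also shows that replacing $\Omega$ by $\mathcal A_{11}^{-1}$ in the first term costs $o_p(\eta m^{-1/2})$.

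The vector $w$ depends only on groups $0$ and $L+1$, so it is independent of $z_L$. By (14) with $q=2$ and by (12), the second term is
$$O_p[\iota\eta\{L/(\varepsilon m)\}^{1/2}]+O_p(\eta/m)=o_p(\eta m^{-1/2}).$$
Let $v=\mathcal A_{11}^{-1}u$, padded with zeros. By Lemma 4 for group $0$, it remains to show that
$$\mathrm{Var}(v^TG^{(0)})=\mathrm{Var}(v^TG)+o(\eta^2/m).\tag{15}$$

*Comparison of variances.* Centering $G^{(0)}$ at $e$ instead of $e^{(0)}$ changes $v^TG^{(0)}$ by a variable with variance at most
$$C(\eta^2/m)\int\|e^{(0)}-e\|^2dt=o(\eta^2/m).$$
Here we used the martingale isometry, Lemma 2 and (13). After this change, each stratum has the same $V_{1s}$ and $V_{2s}$ in group $0$ as in the whole study.

By (10), the depleted strata contribute at most $Cn\Lambda\varepsilon^{1/4}$ to $\sum_s\mathrm{Var}\,G_s$ in either study. Any other stratum is either untouched or has $\tilde n_s\ge\varepsilon^{-1/2}$. In the second case, both $n_s$ and $\tilde n_s$ change by a factor $1+O(\varepsilon^{1/2})$. Then (10) shows that $\mathrm{Var}\,G_s$ changes by at most $Cn_s\Lambda\varepsilon^{1/4}$. Since $n^{(0)}/n\to1$ and $\Lambda/n=\eta^2/m$, summing over strata proves (15). $\square$

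## References

Agrawalla B, Balasubramanian K, Ghosal P. Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. 2025; arXiv:2510.19734.

Balakrishnan S, Wainwright MJ, Yu B. Statistical guarantees for the EM algorithm: from population to sample-based analysis. Annals of Statistics. 2017; 45:77–120.

Bickel PJ, Freedman DA. Asymptotic normality and the bootstrap in stratified sampling. Annals of Statistics. 1984; 12:470–482.

Borgan Ø, Langholz B, Samuelsen SO, Goldstein L, Pogoda J. Exposure stratified case-cohort designs. Lifetime Data Analysis. 2000; 6:39–58.

Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press; 2013.

Breslow NE, Wellner JA. Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression. Scandinavian Journal of Statistics. 2007; 34:86–102.

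Chang W, Kuchibhotla AK, Rinaldo A. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. 2023; arXiv:2307.00795.

Chen Y, Tang CF, Chiou SH, Chen M. Variable selection for stratified sampling designs in semiparametric accelerated failure time models with clustered failure times. 2025; arXiv:2507.14689.

Doss DC, Hartley HO, Somayajulu GR. An exact small sample theory for post-stratification. Journal of Statistical Planning and Inference. 1979; 3:235–247.

Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association. 2001; 96:1348–1360.

Fan J, Lv J. Nonconcave penalized likelihood with NP-dimensionality. IEEE Transactions on Information Theory. 2011; 57:5467–5484.

Hoeffding W. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association. 1963; 58:13–30.

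Kulich M, Lin DY. Additive hazards regression for case-cohort studies. Biometrika. 2000; 87:73–87.

Kulich M, Lin DY. Improving the efficiency of relative-risk estimation in case-cohort studies. Journal of the American Statistical Association. 2004; 99:832–844.

Lin DY, Ying Z. Semiparametric analysis of the additive risk model. Biometrika. 1994; 81:61–71.

Lin W, Lv J. High-dimensional sparse additive hazards regression. Journal of the American Statistical Association. 2013; 108:247–264.

Ni A, Cai J. A regularized variable selection procedure in additive hazards model with stratified case-cohort design. Lifetime Data Analysis. 2018; 24:443–463.

Ni A, Cai J, Zeng D. Variable selection for case-cohort studies with failure time outcome. Biometrika. 2016; 103:547–562.

Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability. 1994; 22:1679–1706.

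Prentice RL. A case-cohort design for epidemiologic cohort studies and disease prevention trials. Biometrika. 1986; 73:1–11.

Rao JNK, Hartley HO, Cochran WG. On a simple procedure of unequal probability sampling without replacement. Journal of the Royal Statistical Society, Series B. 1962; 24:482–491.

Saegusa T, Wellner JA. Weighted likelihood estimation under two-phase sampling. Annals of Statistics. 2013; 41:269–295.

Tropp JA. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics. 2012; 12:389–434.

Zhang H, Sun L, Zhou Y, Huang J. Oracle inequalities and selection consistency for weighted Lasso in high-dimensional additive hazards model. Statistica Sinica. 2017; 27:1903–1920.
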